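# Exact re-entrant retrieval window in the strong-correlation limit of a nonmonotonic associative memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Unrelated memories usually interfere with retrieval. We ask whether a network can instead require a minimum number of them to distinguish correlated patterns, even from a perfect cue. We consider Hebbian couplings, nonmonotonic neurons starting at zero potential, and blocks of $s\ge3$ hierarchically correlated patterns with mutual overlap $1-\varepsilon$. The loading, the time step and the potential scale of the transfer function are proportional to $\varepsilon$, and $\varepsilon\to0$ after the thermodynamic limit. Under a bound on the product of the loading and the negative slope of the transfer function, we prove that the dynamics reduces to a winner-take-all circuit of $s$ units. For $s=3$ and an explicit class of steep transfer functions, including functions of Morita's form, we determine the entire retrieval window within this bound. Both boundaries have closed forms independent of the positive initial overlap. The network retrieves the target between them and remains in the symmetric mixed state on either side. These conclusions hold for all late times in large finite networks. In this limit, the added memories act only through the self-inhibition produced by removing the diagonal of the coupling matrix.

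## I. Introduction

The capacity of an associative memory is an upper bound on its loading. For independent patterns in the Hopfield model, retrieval succeeds at low loading and fails when the cross-talk becomes too strong [1,2].

Correlated patterns introduce another kind of failure. The network may converge to a mixed state that represents a cluster without distinguishing its members [3,4]. Recent studies evaluate the capacity for retrieving the ancestor of a cluster [5] and the stability of different levels of a hierarchy in dense networks [6].

Nonmonotonic transfer changes this competition. Morita observed numerically that it enlarges the capacity and permits recall of clustered patterns [7]. Its suppression of cross-talk was analyzed geometrically [8], by self-consistent signal-to-noise analysis [9] and by dynamical mean-field theory (DMFT) [10].

Callegaris and Kabashima extended the DMFT to correlated blocks [11]. Their numerical solutions show re-entrance: a weak cue leads to the mixed state at low loading, retrieves the target at intermediate loading and fails again at high loading. They located the boundaries numerically and predicted local shifts of the lower one from trajectory sensitivities.

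This observation raises the question of whether unrelated memories can be necessary for retrieval even when the cue contains no errors. If so, one would like to know how many are needed and what they supply. Loading changes the cross-talk noise and the self-feedback together, so varying it does not separate their effects.

We answer these questions in a limit of strong correlation, with steep transfer and a bound on its negative slope. We obtain a positive minimum loading and, for an explicit class of transfer functions, both boundaries of the retrieval window. To our knowledge, re-entrance has not previously been proved in this model. The proof starts from the finite network and does not assume the validity of DMFT.

Several ingredients have precedents. Cancellation of cross-talk by neurons on a decreasing branch appears in Refs. [8,9]. Circuits with self-excitation and common inhibition are classical [12], and the influence of self-couplings on basins was studied in Ref. [13]. Here the circuit emerges from the Hebbian couplings, and the loading sets its self-inhibition.

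Section II specifies the model and the limit. Section III describes the effective circuit, and Sec. IV gives the retrieval window. Section V discusses the scope of the results. Appendices A and B prove the reduction and analyze the circuit, respectively.

## II. Strongly correlated associative memory

We use the hierarchical ensemble of Refs. [4,11]. There are $N$ neurons and $p$ independent blocks, with $p/N\to\alpha$. Block $\mu$ has a uniformly random ancestor $\zeta^\mu\in\{-1,1\}^N$. Its $s\ge3$ descendants $\xi^{\mu,\nu}$ are obtained by flipping each bit independently with probability $(1-b)/2$. The small eigenvalue of the block covariance is

$$
\varepsilon=1-b^2 .
$$

We write the coupling matrix as

$$
J=K-\ell_N\varepsilon I,\qquad 
K_{ij}=\frac1N\sum_{\mu,\nu}\xi_i^{\mu,\nu}\xi_j^{\mu,\nu},\qquad \ell_N\to\ell\ge0. \tag{1}
$$

The standard Hebbian model has $J_{ii}=0$, that is, $\ell_N\varepsilon=sp/N$. Allowing other diagonals will separate the two effects of loading.

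The dynamics and initialization are those of Refs. [10,11]:

$$
a(t+1)=(1-\gamma)a(t)+\gamma Jx(t),\qquad a(0)=0, \tag{2}
$$

with $x_i(t)=f(a_i(t))$ for $t\ge1$. The cue is $x_i(0)=\vartheta_i\xi_i^{1,1}$, where the $\vartheta_i$ are independent signs with mean $M^0\in(0,1]$. The readout is $\operatorname{sign}a(t)$, and $M_\nu(t)$ denotes its overlap with $\xi^{1,\nu}$.

The strong-correlation limit is defined by

$$
f(a)=F(a/\varepsilon),\qquad \gamma=g\varepsilon,\qquad s\alpha=\ell'\varepsilon, \tag{3}
$$

with $s,F,g,\ell,\ell'$ and $M^0$ fixed. In the standard model, $\ell=\ell'$. We take $N\to\infty$ first, so the number of memories is extensive whenever $\ell'>0$.

We assume that $F$ is odd and bounded, and that its derivative is bounded and Lipschitz. For some $h>0$, it satisfies

$$
F>0\ \text{on }(0,h),\qquad F(h)=0,\qquad F'(h)<0. \tag{4}
$$

We also require

$$
1+\ell\inf F'>0,\qquad 
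0<sg<\min\Big\{h,\frac1{2\sup|F'|}\Big\}. \tag{5}
$$

The first condition gives a self-inhibited neuron a unique equilibrium at each input. The second prevents overshoot in the discrete update.

Two descendants differ at about $\varepsilon N/2$ sites, so individual retrieval requires accuracy on this scale. We say that the network **selects** a pattern $\pi$ if the following holds. For every $\eta>0$ and all sufficiently small $\varepsilon$, there is a time $T$, independent of $N$, such that

$$
\lim_{N\to\infty}\Pr\Big[\#\{i:\operatorname{sign}a_i(t)\ne\pi_i\}\le\eta\varepsilon N\ \text{ for all }t\ge T\Big]=1. \tag{6}
$$

Reference [11] counts the target as retrieved when the contrast $(M_1-\max_{\nu>1}M_\nu)/\varepsilon$ is at least $1/2$. This contrast tends to one if $\xi^{1,1}$ is selected and to zero if $\zeta^1$ is selected. The ancestor differs from the majority pattern at only $O(\varepsilon^2N)$ sites, so we call the second outcome selection of the mixed state.

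## III. Effective circuit

### A. Pinned and exceptional neurons

Multiply each neuron by its ancestor bit, so that $\zeta^1_i=1$. At all but $O(\varepsilon N)$ sites, every descendant in block 1 equals $+1$. These neurons rapidly approach the zero $a=\varepsilon h$ of the transfer function. We call them pinned. Their negative slope holds the common field fixed and suppresses the cross-talk.

Almost every remaining site belongs to one of $s$ exceptional classes. Class $E_\nu$ contains the sites at which only descendant $\nu$ equals $-1$. The common field at these sites, in units of $\varepsilon$, is

$$
\theta=\frac{s-2}{s}\,h .
$$

Let $V_\nu$ be the exponentially weighted time average of the output in class $E_\nu$. On the time scale $\tau=\gamma t$, Appendix A gives

$$
\boxed{\;\dot V_\nu=\Phi_\nu(V)\equiv-V_\nu+F(U_\nu),\qquad 
U_\nu=\theta+(1-\ell)V_\nu-\bar V,\;} \tag{7}
$$

where $\bar V=s^{-1}\sum_\nu V_\nu$ and $\varepsilon U_\nu$ is the potential in class $E_\nu$. This is a winner-take-all circuit with self-excitation $1-\ell$ and common inhibition. The mixed state corresponds to $U_\nu>0$ for all $\nu$. The target corresponds to $U_1<0$ with all other $U_\nu>0$.

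### B. Selection of the final state

By Eq. (5), the circuit has a unique symmetric equilibrium $V^{\rm m}$. Its potential $U_{\rm m}>0$ and its symmetry-breaking eigenvalue $r$ satisfy

$$
U_{\rm m}+\ell F(U_{\rm m})=\theta,\qquad 
r=(1-\ell)F'(U_{\rm m})-1. \tag{8}
$$

The symmetric direction is always stable. If $r>0$, the equilibrium is a saddle in the invariant plane $\Sigma=\{V_2=\dots=V_s\}$. We call its unstable branch in $\Sigma$ with $V_1<V_2$ the target branch.

**Theorem 1.** *Under the assumptions of Sec. II, the following hold for every $\ell'\ge0$ and $M^0\in(0,1]$.*

*(a) If $r<0$, the network selects the mixed state.*

*(b) If $r>0$ and the target branch converges to an equilibrium $V^*$ that is linearly stable in $\mathbb R^s$ and has $U_1^*<0<U_2^*$, the network selects the target.*

The main difficulty lies in part (b). The cue creates an asymmetry of order $\varepsilon$, whereas the initial cross-talk in the same units is of order $\sqrt\varepsilon$. Convergence of trajectories to Eq. (7) therefore does not identify the winner. We compare the network with a copy started from a symmetric cue and show that the errors in their difference are small relative to the difference itself.

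## IV. Results

### A. Retrieval window

We now take

$$
F(u)=\tanh(cu)\,\omega(|u|). \tag{9}
$$

The envelope $\omega$ is bounded on $[0,\infty)$, has a Lipschitz derivative and satisfies

$$
-d\le\omega'\le0,\qquad \omega(h)=0,\qquad \omega'(h)<0 .
$$

Morita's transfer function with a negative tail has this form. Define

$$
\omega_0=\omega(0),\qquad \ell_{\rm L}=\frac{(s-2)h}{s\,\omega_0}.
$$

**Theorem 2.** *Fix $\omega$ and $0\le\ell<1/d$. Let $c$ be sufficiently large, depending on $s$, $\omega$ and $\ell$, and let $g$ satisfy Eq. (5). The following hold for every $\ell'\ge0$ and $M^0\in(0,1]$.*

*(a) For any $s\ge3$, the network selects the mixed state if $\ell<\ell_{\rm L}$ or $\ell\ge1$.*

*(b) Suppose that $s=3$, $d<1$ and*

$$
\omega\Big(\frac h6+\frac{\omega_0}3\Big)>\frac h2 . \tag{10}
$$

*Then $\ell_{\rm L}<2/3$, and the network selects the target whenever $\ell_{\rm L}<\ell<1$.*

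*(c) For any $s\ge3$, suppose that $d<1$ and $(s-1)\,\omega(\omega_0/s)>(s-2)h$. Then the network selects the target for all $\ell<1$ sufficiently close to $1$.*

*(d) For any $s\ge3$, suppose that $\ell_{\rm L}d<1$ and $1/2<h/\omega_0<(s-1)/(2s-4)$. Then the network selects the target for all $\ell>\ell_{\rm L}$ sufficiently close to $\ell_{\rm L}$.*

In the standard model, $\ell=s\alpha/\varepsilon$. If $a_*=\varepsilon h$ denotes the positive zero of $f$, the boundaries are

$$
\boxed{\;\alpha_{\rm L}=\frac{(s-2)\,a_*}{s^2\,\omega_0},\qquad 
\alpha_{\rm U}=\frac{1-b^2}{s}.\;} \tag{11}
$$

Under the conditions of part (b), these are the exact edges of the window in the ordered limit $N\to\infty$, $\varepsilon\to0$, $c\to\infty$. Below $\alpha_{\rm L}$, even a perfect cue fails. Between the boundaries, every fixed positive initial overlap succeeds.

As an example, take the Morita envelope

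$$
\omega(u)=\frac{1-\frac12e^{5(u-1)/2}}{1+e^{5(u-1)/2}} .
$$

It has $d=15/16$, $\omega_0\simeq0.886$ and $h\simeq1.277$, and Eq. (10) reads $0.660\ldots>0.638\ldots$. For $s=3$, the window extends from $\alpha\simeq0.160(1-b^2)$ to $\alpha=(1-b^2)/3$. The mixed state is selected below it, and above it up to the slope bound $\alpha<16(1-b^2)/45$.

Parts (c) and (d) show that neither boundary in part (a) can be improved in general, for any block size. An envelope equal to $1-u/h$ on $[0,h]$, with $d=1/h$, satisfies (c) for $h$ slightly above $1$ and (d) for $h$ slightly above $1/2$. In particular, (a) and (c) give re-entrant examples for every $s\ge3$.

### B. Cross-talk and self-inhibition

The two boundaries have different origins. In the mixed state, an exceptional neuron receives the common field $\theta$ and the self-inhibition $-\ell F(U_{\rm m})$. When $\ell\omega_0$ exceeds $\theta$, its potential moves onto the steep part of $F$, where differences between classes can grow. At $\ell=1$, the self-inhibition cancels the self-excitation of a class, and this growth is no longer possible.

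The theorems depend on $\ell$ but not on $\ell'$. If the Hebbian diagonal is retained, then $\ell=0$, and the steep network selects the mixed state at every loading of order $\varepsilon$. Conversely, a network storing one block, with the diagonal shift in Eq. (1), has the same retrieval window in $\ell$ as the loaded network. Thus the benefit of the unrelated memories in this limit comes entirely from the diagonal subtraction.

### C. Comparison with finite correlation

In the original variables, Eq. (8) becomes

$$
r=(1-b^2-s\alpha)f'(a_{\rm m})-1,\qquad 
a_{\rm m}+s\alpha f(a_{\rm m})=\frac{s-2}{s}a_* . \tag{12}
$$

The parameters of Ref. [11] are not covered by the theorems, so the following comparison is an extrapolation. For their transfer function, $s=3$ and $\alpha=0.05$ give $a_*\simeq0.546$ and $f'(a_{\rm m})\simeq6.3$. Equation (12) then gives $r\simeq0.3$ at $b=0.8$ and $r\simeq-0.75$ at $b=0.9$. With a perfect cue, that study reports delayed separation from the mixed state at the first value and no separation at the second.

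## V. Summary and discussion

In the scaling limit of Sec. II, a Hebbian network with nonmonotonic transfer reduces to a circuit of $s$ competing populations. For steep transfer, individual retrieval requires a positive minimum loading. For $s=3$ and the envelopes of Theorem 2(b), Eq. (11) gives the whole window within the slope bound.

The failure statements concern the initialization in Eq. (2). They do not exclude target attractors accessible from other initial potentials. The results also do not determine the cue-dependent boundaries found at $b=0.61$ in Ref. [11].

Two regimes remain open. When the slope condition in Eq. (5) fails, neurons in one class can occupy different branches, and a single variable may no longer describe the class. When the mixed state is unstable but the sufficient conditions of Theorem 2 fail, the endpoint of the target branch remains to be classified.

## Appendix A: Derivation of the effective circuit

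We prove Theorem 1. Constants $C,c_0>0$ depend only on $s,F,g,\ell,\ell',M^0$, and $o(1)$ refers to $\varepsilon\to0$. For each fixed small $\varepsilon$, we work on an event whose probability tends to one as $N\to\infty$.

We write $\ell$ for $\ell_N$, since their difference is absorbed in the $O(\sqrt\varepsilon)$ errors below. Fix $k>0$ such that $1+\ell F'\ge k$ for large $N$, and put $d_*=-F'(h)$.

### 1. Decomposition and disorder bounds

Since $F$ is odd, we may take $\zeta^1_i=1$. Let $P$ be the set where all descendants of block 1 equal $+1$. Its complement is $E=E_1\cup\dots\cup E_s\cup E'$, where $E'$ contains the sites with at least two flips. The law of large numbers gives

$$
|E_\nu|=\tfrac14\varepsilon N\,(1+O(\varepsilon)),\qquad |E'|=O(\varepsilon^2N).
$$

On $\mathbb R^N$ we use $\langle x,y\rangle=N^{-1}\sum_i x_iy_i$ and its norm $\|\cdot\|$. Coefficient vectors carry the Euclidean norm $|\cdot|$. Adjoints and operator norms refer to these inner products. A subscript $S$ sets the entries or rows outside $S$ to zero. We also write

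$$
|x|_E=\|x_E\|/\sqrt\varepsilon .
$$

Put $\sigma^\mu=s^{-1}\sum_\nu\xi^{\mu,\nu}$ and $\chi^{\mu,\nu}=\xi^{\mu,\nu}-\sigma^\mu$. Let $A$ have the columns $\sigma^\mu$, $\mu\ge1$, and let $Z$ have the columns $\chi^{\mu,\nu}/\sqrt\varepsilon$, $\mu\ge2$. Then

$$
K=sAA^*+\varepsilon ZZ^*+\varepsilon\Gamma,\qquad 
\Gamma=\varepsilon^{-1}\sum_\nu\chi^{1,\nu}\langle\chi^{1,\nu},\cdot\rangle .
$$

Define $v(0)=0$ and $v(t+1)=(1-\gamma)v(t)+\gamma x(t)$. Then $a=Jv$ and $|v_i(t)|\le C\min\{1,\varepsilon t\}$. The scaled potential $u=a/\varepsilon$ satisfies

$$
u=Az+ZZ^*v+\Gamma v-\ell v,\qquad z=sA^*v/\varepsilon. \tag{A1}
$$

Let $V_\nu$ be the mean of $v$ on $E_\nu$. Define $(\Pi v)_i=V_\nu-\bar V$ on $E_\nu$, and zero on $P\cup E'$. Then

$$
\|\Gamma-\Pi\|\le C\sqrt\varepsilon. \tag{A2}
$$

Indeed, $\Gamma$ vanishes outside $E\times E$, and its entries on $E_\nu\times E_{\nu'}$ equal $4(\delta_{\nu\nu'}-1/s)/(\varepsilon N)$. The entries involving $E'$ have Hilbert–Schmidt norm at most $C\sqrt{|E||E'|}/(\varepsilon N)=O(\sqrt\varepsilon)$.

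We use two published results.

* An $n\times m$ matrix of i.i.d. centered entries with variance $\varsigma^2$ and finite fourth moment has norm asymptotic to $\varsigma(\sqrt n+\sqrt m)$ when $m/n$ has a positive finite limit. If this limit is below one, its smallest singular value is asymptotic to $\varsigma(\sqrt n-\sqrt m)$ [14].
* A convex 1-Lipschitz function of independent variables bounded by $L_0$ exceeds its median by $y$ with probability at most $4\exp(-y^2/16L_0^2)$ [15].

Together they give

$$
\|A^*A-I\|+\|A_E\|+\|Z_E\|\le C\sqrt\varepsilon,\qquad \|Z\|\le C. \tag{A3}
$$

They also give, for each fixed $\varphi\in(0,1/2)$ and simultaneously for all $|S|\le\varphi N$,

$$
\|A_S\|\le C\Big(\sqrt\varepsilon+\sqrt{\varphi\log(e/\varphi)}\Big),\qquad
\|Z_S\|\le C\Big(\sqrt\varepsilon+\sqrt{\varphi\log(e/\varphi)/\varepsilon}\Big). \tag{A4}
$$

To verify these bounds, add independent blocks until there are $\lceil(1+\ell')\varepsilon N\rceil$. Deleting columns preserves the bounds. The columns $\mu\ge2$ of $A$ have i.i.d. centered entries of variance $1+O(\varepsilon)$, bounded by $1$. For each fixed $\nu$, the entries of $Z$ are i.i.d. and centered, with variance $1-1/s$ and bound $2/\sqrt\varepsilon$. All are independent of block 1, and hence of $E$.

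For a bounded vector $x$ independent of the blocks $\mu\ge2$, the sum $\sum_{\mu\ge2}\langle\sigma^\mu,x\rangle^2$ has conditional mean $O(\varepsilon)$ and variance $O(1/N)$. It is therefore $O(\varepsilon)$ with probability tending to one. We use this for the cues and for $x=\sigma^1$, which controls the cross terms with the first column of $A$. The first cited result now gives Eq. (A3).

For Eq. (A4), apply the second result to each row set of size $\lfloor\varphi N\rfloor$, with $y=CL_0\sqrt{N\varphi\log(e/\varphi)}$. There are at most $(e/\varphi)^{\varphi N}$ such sets, so a union bound suffices. Uniform submatrix bounds of this kind are standard in the Hopfield model [16].

### 2. One-step estimates

Suppose that $y,z^0\in\mathbb R^p$ and $v,x\in\mathbb R^N$ satisfy

$$
sA^*v=\varepsilon(y+z^0),\qquad x_P=D(H-\ell v)_P,\qquad H=Ay+ZZ^*v. \tag{A5}
$$

Here $D$ is diagonal on $P$, with entries between $\inf F'$ and $\sup F'$. Set $R=D+d_*I$ on $P$ and $R=0$ on $E$. Define

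$$
v^+=(1-\gamma)v+\gamma x,\qquad y^+=(1-\gamma)y-\gamma z^0+gsA^*x,
$$

$$
j=\varepsilon\big(|z^0|+|v|_E+|x|_E\big).
$$

Equation (A3) gives $|Z^*v|\le C(\|v_P\|+\varepsilon|v|_E)$, and hence

$$
\|H\|+|H|_E\le C\big(|y|+\|v_P\|+\varepsilon|v|_E\big). \tag{A6}
$$

**Lemma.** *There are constants $\varrho,L>0$ such that, for small $\varepsilon$:*

*(a) If $\|RA\|\le\varrho$, then $|y^+|\le(1-c_0)|y|+C(\|v_P\|+j)$.*

*(b) If $\|RA\|+\|RZ\|\le\varrho$ and $j\le\varrho B$, then the bounds $\|v_P\|\le B$ and $|y|\le LB$ imply the same bounds for $v_P^+$ and $y^+$.*

*Proof.* We have

$$
A^*x=A_P^*DA_P\,y+O(\|v_P\|+j),\qquad 
A_P^*DA_P=-d_*I+O(\sqrt\varepsilon+\|RA\|).
$$

Since $0<gsd_*<1/2$, part (a) follows. It gives the bound on $y^+$ in (b) when $L\ge2C/c_0$ and $\varrho\le1$.

For $v_P^+$, put $n=|y|+\|v_P\|+j$ and expand

$$
\langle v_P,x_P-v_P\rangle
=-\langle v_P,(I+\ell D)v_P\rangle-d_*\langle v_P,H\rangle+\langle v_P,RH\rangle .
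$$

The first term is at most $-k\|v_P\|^2$. The last is at most $C(\|RA\|+\|RZ\|)n^2$. For the middle term, Eq. (A5) gives

$$
\langle v,H\rangle=\frac\varepsilon s(y+z^0)\cdot y+|Z^*v|^2\ge-jn,
$$

while Eq. (A6) gives $|\langle v_E,H\rangle|\le Cjn$. Also, $\|x_P-v_P\|\le Cn$. Consequently,

$$
\|v_P^+\|^2\le(1-2k\gamma)\|v_P\|^2+C\gamma\big[(\varrho+\varepsilon)n^2+jn\big].
$$

Since $n\le(L+2)B$, this is at most $B^2$ for sufficiently small $\varrho$ and $\varepsilon$. ∎

We run a second trajectory on the same network, with the ancestor cue $x_i^\circ(0)=\vartheta_i$. The prefix $\Delta$ denotes the original trajectory minus this reference. For $t\ge1$, Eq. (A5) holds in two ways.

* For either trajectory, take $z^0=he_1$ and $y=z-he_1$, where $e_1$ is the first coordinate vector. Then $(u-h)_P=(H-\ell v)_P$, and $D_i$ is the secant slope of $F$ between $h$ and $u_i$.
* For their difference, take $z^0=0$ and $(y,v,x)=(\Delta z,\Delta v,\Delta x)$. Then $D_i$ is the secant slope between $u_i^\circ$ and $u_i$.

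In each case, $|R_i|\le C\min\{1,|u_i-h|+|u_i^\circ-h|\}$. Put

$$
\delta(t)=\|(u-h)_P\|+\|(u^\circ-h)_P\|.
$$

For a small constant $\delta_0>0$, Chebyshev's inequality and Eq. (A4) give

$$
\delta\le\delta_0\ \Rightarrow\ \|RA\|\le\varrho,\qquad
\delta=O(\varepsilon^{9/10})\ \Rightarrow\ \|RA\|+\|RZ\|=o(1). \tag{A7}
$$

For the first implication, separate the at most $\delta_0N$ sites where the sum of deviations exceeds $\sqrt{\delta_0}$. For the second, use the threshold $\varepsilon^{1/10}$ and $\varphi=\varepsilon^{3/2}$.

### 3. Pinning of the common field

Define $Y_1=gsM^0$ and $Y_{t+1}=Y_t+gsF(Y_t)$. By Eqs. (4) and (5), this map is increasing, and $Y_t$ increases to $h$.

For each fixed $t\ge1$, both trajectories satisfy

$$
z(t)=Y_te_1+O_t(\sqrt\varepsilon).
$$

At $t=1$, this follows from $z(1)=gsA^*x(0)$. For the induction, Eq. (A1) gives $\|x(t)-F(Y_t)\mathbf 1\|=O_t(\sqrt\varepsilon)$. We then use $A^*\mathbf 1=e_1+O(\sqrt\varepsilon)$ in $z(t+1)=(1-\gamma)z(t)+gsA^*x(t)$.

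Fix $t_0$ with $|Y_{t_0}-h|<\delta_0/8$, and put $t_1=\lceil\log^2\varepsilon\rceil$. For $t\le t_1$,

$$
\|v_P\|+j=O(\varepsilon t_1),\qquad 
\|(u-h)_P\|\le(1+o(1))|y|+O(\varepsilon t_1).
$$

Lemma (a) and Eq. (A7) therefore keep $|y|\le\delta_0/4$ for both trajectories on $[t_0,t_1]$, and give $|y(t_1)|=O(\varepsilon t_1)$.

From then on, apply Lemma (b) to both trajectories with $B=\varepsilon^{9/10}$. Its bounds imply $\delta=O(B)$, and boundedness of the outputs gives $j=O(\varepsilon)$. Its hypotheses thus persist by Eq. (A7). We obtain

$$
\|(u-h)_P\|+|H|_E\le C\varepsilon^{9/10}\qquad\text{for all }t\ge t_1. \tag{A8}
$$

### 4. Difference between the two cues

The difference $\Delta x(0)$ is supported on $E$. Hence

$$
Q_t=|\Delta z|+\|\Delta v_P\|+|\Delta v|_E
$$

satisfies $Q_1=O(\varepsilon)$. Equations (A1) and (A6) give $\|\Delta x_P\|+|\Delta x|_E\le CQ_t$. It follows that $Q_t\le C_1\varepsilon$ for $1\le t\le t_0$, with a constant $C_1$.

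Suppose that $Q_{t'}\le3C_1\varepsilon$ up to a time $t\in[t_0,t_1)$. Summing the increments of $\Delta v$ and iterating Lemma (a) give

$$
\|\Delta v_P(t+1)\|+|\Delta v(t+1)-\Delta v(1)|_E\le C\varepsilon^2t_1,
$$

$$
|\Delta z(t+1)|\le(1-c_0)^{t+1-t_0}C_1\varepsilon+C\varepsilon^2t_1 .
$$

Thus $Q_{t+1}\le3C_1\varepsilon$, and the induction closes. At $t_1$, we have $|\Delta z|+\|\Delta v_P\|=O(\varepsilon^2t_1)$. Since $\Delta x_i(0)$ equals $-2\vartheta_i$ on $E_1$ and vanishes on the other $E_\nu$,

$$
\Delta V(t_1)=(-2\gamma M^0,0,\dots,0)+o(\varepsilon). \tag{A9}
$$

For $t\ge t_1$, define

$$
m_t=\max_{t_1\le t'\le t}|\Delta v(t')|_E .
$$

This is nondecreasing, and $m_{t_1}$ is of exact order $\varepsilon$. Apply Lemma (b) to the difference with $B=\sqrt\varepsilon\,m_t$. Its bounds hold at $t_1$. Whenever they hold, $|\Delta x|_E\le Cm_t$, so $j\le C\sqrt\varepsilon B$. They therefore hold at all later times, and

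$$
|\Delta H|_E\le C\sqrt\varepsilon\,m_t . \tag{A10}
$$

### 5. Equations for the class averages

Put $e=H+(\Gamma-\Pi)v$. On $E_\nu$, Eq. (A1) becomes

$$
u_i=\theta+V_\nu-\bar V-\ell v_i+e_i .
$$

Equations (A2), (A8) and (A10) give $|e|_E\le C\sqrt\varepsilon$ and $|\Delta e|_E\le C\sqrt\varepsilon\,m_t$.

For any constant $q$, the scalar map $v\mapsto(1-\gamma)v+\gamma F(q-\ell v)$ contracts by the factor $1-k\gamma$. Thus one update multiplies the standard deviation of $v$ within a class by at most this factor, and adds $O(\gamma\sqrt\varepsilon)$. The standard deviation starts at $O(\varepsilon t_1)$ and remains $O(\sqrt\varepsilon)$.

The root-mean-square value of $u_i-U_\nu(V)$ on $E_\nu$ is therefore $O(\sqrt\varepsilon)$. For either trajectory and all $t\ge t_1$,

$$
V(t+1)=V(t)+\gamma\big[\Phi(V(t))+O(\sqrt\varepsilon)\big]. \tag{A11}
$$

For the difference, compare the secant slope between $u_i^\circ$ and $u_i$ with that between $U_\nu(V^\circ)$ and $U_\nu(V)$. Since $F'$ is Lipschitz, they differ by $O(\sqrt\varepsilon)$ in root mean square. Since $|\Delta u|_E\le Cm_t$, the Cauchy–Schwarz inequality gives

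$$
\Delta V(t+1)=\Delta V(t)+\gamma\big[\Phi(V)-\Phi(V^\circ)+O(\sqrt\varepsilon\,m_t)\big]. \tag{A12}
$$

On all of $E$, we have $\Delta u=\Pi\Delta v-\ell\Delta v+\Delta e$. The same scalar contraction yields

$$
|\Delta v(t+1)|_E\le(1-k\gamma)|\Delta v(t)|_E+C\gamma\big(|\Delta V(t)|+\sqrt\varepsilon\,m_t\big).
$$

Iterating, absorbing the last term and using Eq. (A9), we find

$$
m_t\le C\max_{t_1\le t'\le t}|\Delta V(t')|. \tag{A13}
$$

### 6. Exchangeability

We claim that, at fixed $\varepsilon$ and $t$, the differences between the $V_\nu^\circ(t)$ vanish in probability as $N\to\infty$. The same holds for the $V_\nu(t)$ with $\nu\ge2$.

Let $\mathcal G=\{1,\dots,s\}$ in the first case and $\mathcal G=\{2,\dots,s\}$ in the second. Let $\bar\xi$ be the mean of the $\xi^{1,\nu}$ over $\mathcal G$, and put $\psi^\nu=\xi^{1,\nu}-\bar\xi$. Construct an auxiliary trajectory $\hat x$ with the same cue, after deleting $\sum_{\nu\in\mathcal G}\psi^\nu\langle\psi^\nu,\cdot\rangle$ from $K$.

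This trajectory depends only on $\bar\xi$, the patterns outside $\mathcal G$ and $\vartheta$. Conditional on these variables, the arrangements of the labels in $\mathcal G$ are exchangeable and independent between sites. Hence $\langle\psi^\nu,\hat x(t)\rangle$ and $\langle\mathbf 1_{E_\nu}-\mathbf 1_{E_{\nu'}},\hat v(t)\rangle$ have mean zero and variance $O(1/N)$ for $\nu,\nu'\in\mathcal G$.

The first estimate shows that the auxiliary trajectory solves the true recursion up to a vanishing error. The recursion has a Lipschitz constant bounded in $N$, so the two trajectories agree asymptotically at each fixed time. The second estimate then proves the claim. We may therefore assume that all these differences are at most $\varepsilon^3$ for $t\le\varepsilon^{-2}$.

### 7. Selection and persistence

We use a standard consequence of linear stability. Let $\mathcal K$ be a compact subset of the basin of a linearly stable equilibrium. For small $\varepsilon$, any sequence satisfying Eq. (A11) and starting within $o(1)$ of $\mathcal K$ enters a prescribed neighbourhood of that equilibrium in $O(1/\gamma)$ steps and stays there. Gronwall's inequality gives the entry, and a local quadratic Lyapunov function gives the persistence.

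On the symmetric line, Eq. (7) is a contraction. Its solution $V^{\rm s}(\tau)$ from the origin therefore converges to $V^{\rm m}$. If $r<0$, the preceding statement applies to $V^{\rm m}$ with $\mathcal K=\{0\}$, since $V(t_1)=o(1)$.

Now assume the conditions of Theorem 1(b). Exchangeability and Eq. (A11) give $V^\circ(t)=V^{\rm s}(\gamma t)+o(1)$ uniformly for $t_1\le t\le\varepsilon^{-2}$. Define

$$
w_+=\Delta\bar V,\qquad w_-=\Delta V_2-\Delta V_1,\qquad 
\bar w_t=\max_{t_1\le t'\le t}\max_\pm|w_\pm(t')| .
$$

Exchangeability and Eq. (A13) give $m_t\le C\bar w_t$. Linearizing Eq. (A12) about $V^{\rm s}$, whose potential we denote by $U^{\rm s}$, yields

$$
w_\pm(t+1)=w_\pm(t)+\gamma\Big[r_\pm(\gamma t)\,w_\pm(t)+O\big((\bar w_t+o(1))\bar w_t\big)\Big], \tag{A14}
$$

where

$$
r_+=-1-\ell F'(U^{\rm s})\le-k,\qquad 
r_-=-1+(1-\ell)F'(U^{\rm s})\longrightarrow r>0 .
$$

On bounded intervals of $\tau$, the pair $(w_+,w_-)/\gamma$ converges to the solution of the corresponding linear equations with initial value $(-2M^0/s,\,2M^0)$. Its first component decays. Its second stays positive and eventually increases without bound. We can thus fix $\tau_0$ such that $r_-\ge r/2$ on $[\tau_0,\infty)$ and, at $t=\lceil\tau_0/\gamma\rceil$,

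$$
|w_+|\le w_-,\qquad \bar w_t\le2w_- . \tag{A15}
$$

Choose a small constant $\rho>0$. While Eq. (A15) holds and $w_-\le\rho$, the error inside the brackets in Eq. (A14) is at most $rw_-/4$. Therefore

$$
w_-(t+1)\ge(1+\gamma r/4)\,w_-(t)\ge|w_+(t+1)|,
$$

and Eq. (A15) persists. Hence $w_-$ first reaches $\rho$ at a time $t_2=O(\varepsilon^{-1}\log(1/\varepsilon))<\varepsilon^{-2}$. Also, $\gamma t_2\to\infty$, because $w_-=O(\varepsilon)$ on bounded intervals of $\tau$. It follows that $V(t_2)$ lies within $o(1)$ of

$$
\mathcal K=\{V\in\Sigma:\ V_2-V_1=\rho,\ |\bar V-\bar V^{\rm m}|\le\rho\}.
$$

The stable manifold of the saddle in $\Sigma$ is the symmetric line. Orbits starting sufficiently near the saddle with $V_1<V_2$ therefore follow the target branch into the open basin of $V^*$. For small $\rho$, this basin contains $\mathcal K$, and the persistence statement applies.

In both cases, the class potentials remain arbitrarily close to nonzero values with the required signs. Chebyshev's inequality leaves $O(\varepsilon^2N)$ readout errors in the classes $E_\nu$. Equation (A8) leaves $O(\varepsilon^{9/5}N)$ errors in $P$, and $|E'|=O(\varepsilon^2N)$. These bounds hold at all later times, which proves Eq. (6) and Theorem 1. ∎

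## Appendix B: Phase plane for steep transfer

We prove Theorem 2. Rescaling $U$ and $V$ by $\omega_0$ preserves $d$ and $\ell$, so we may assume $\omega_0=1$ in the circuit. Then $\ell_{\rm L}=\theta$. In this appendix, $o(1)$ refers to $c\to\infty$. Since $\inf F'\ge-d-o(1)$, the slope condition in Eq. (5) holds for large $c$.

### 1. Stability of the mixed state

If $\ell\ge1$, then $r\le(\ell-1)(d+o(1))-1<0$. If $\ell<\min\{\theta,1\}$, then $U_{\rm m}\ge\theta-\ell>0$. Thus $F'(U_{\rm m})\le o(1)$, and again $r<0$. Theorem 1(a) proves part (a).

### 2. A trapping region

Let $\theta<\ell<1$ and $\beta=1-1/s$. On $\Sigma$, the map from $V$ to $(U_1,U_2)$ is invertible, and

$$
\begin{aligned}
\dot U_1&=\theta-U_1+(\beta-\ell)F(U_1)-\beta F(U_2),\\
\dot U_2&=\theta-U_2-F(U_1)/s-(\ell-1/s)F(U_2).
\end{aligned} \tag{B1}
$$

We show that Theorem 1(b) applies for large $c$ if there are $q_1,q_2\in(0,h]$ with

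$$
\theta+q_1+(\ell-\beta)\omega(q_1)>\beta,\qquad 
\theta+\frac{1+\omega(q_1)}s>\ell, \tag{B2}
$$

$$
q_2+(\ell-1/s)\omega(q_2)>\theta+\frac1s,\qquad 
\beta\omega(q_2)+\max\{\beta-\ell,0\}>\theta. \tag{B3}
$$

For $\lambda>0$, put $\lambda'=\lambda$ if $\ell<\beta$ and $\lambda'=0$ otherwise. Consider the convex region

$$
\Omega_\lambda=\{-q_1\le U_1\le-\lambda',\quad \lambda\le U_2\le q_2,\quad U_2-U_1\ge2\lambda\}.
$$

Choose $R_0$ large and $\lambda_0$ small, independently of $c$. For large $c$ and $R_0/c\le\lambda\le\lambda_0$, the following bounds hold up to uniformly small errors.

| Edge | Bound |
|---|---|
| $U_1=-q_1$ | $\dot U_1\ge\theta+q_1+(\ell-\beta)\omega(q_1)-\beta$ |
| $U_2=\lambda$ | $\dot U_2\ge\theta+(1+\omega(q_1))/s-\ell$ |
| $U_2=q_2$ | $\dot U_2\le\theta+1/s-q_2-(\ell-1/s)\omega(q_2)$ |
| $U_1=-\lambda'$ | $\dot U_1\le\theta-\beta\omega(q_2)-\max\{\beta-\ell,0\}$ |
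| $U_2-U_1=2\lambda$ | $\dot U_2-\dot U_1\ge1-\ell$ |

The second row uses $U_1\le-\lambda$ on that edge. The last uses $\lambda\le U_2\le2\lambda$ and $F(U_1)\le0$.

By Eqs. (B2) and (B3), the field points inward with a uniform margin. Every orbit entering $\Omega_{R_0/c}$ therefore reaches $\Omega_{\lambda_0}$ and stays there.

### 3. Entry of the target branch

Set $W=cU$ and use the time $c\tau$. On compact sets, Eq. (B1) converges in $C^1$ to

$$
W_1'=\theta+(\beta-\ell)X_1-\beta X_2,\qquad 
W_2'=\theta-X_1/s-(\ell-1/s)X_2, \tag{B4}
$$

where $X_i=\tanh W_i$. This system has a hyperbolic saddle at $X_1=X_2=\theta/\ell$, with unstable direction $(-(s-1),1)$. In particular, $r>0$ for large $c$.

Both off-diagonal Jacobian entries of Eq. (B4) are negative. The signs $W_1'<0<W_2'$ therefore persist along the target branch. The quantity $(W_2-W_1)'=(1-\ell)(X_2-X_1)$ is positive and increasing, so $W_2-W_1\to\infty$.

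If $W_2$ were bounded, then $X_1\to-1$. The limit of $W_2'$ would be at least $\min\{\theta+1/s,\ \theta+2/s-\ell\}$, which is positive by Eq. (B2). Thus $W_2\to\infty$ and $X_2\to1$.

If $\ell<\beta$, it follows that $\limsup W_1'\le\theta-\ell<0$, so $W_1\to-\infty$. If $\ell\ge\beta$, Eq. (B3) gives $\theta<\beta$. Were $W_1$ to remain nonnegative, we would have $\limsup W_1'\le\theta-\beta<0$, a contradiction.

In either case, the limiting branch reaches a point interior to $c\,\Omega_{R_0/c}$ for all large $c$. Local unstable manifolds and finite-time flows depend continuously on a $C^1$ vector field. Hence the target branch of Eq. (B1) enters $\Omega_{R_0/c}$ for large $c$.

### 4. Convergence in the trapping region

Write $D_i=F'(U_i)$. In $\Omega_{\lambda_0}$, we have $-d\le D_2\le o(1/c)$ and $-d\le D_1\le c$. If $\ell<\beta$, we also have $D_1\le o(1/c)$. The Jacobian of Eq. (B1) has trace

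$$
-2+(\beta-\ell)D_1-(\ell-1/s)D_2\le-2+2\ell d+o(1)<0
$$

and determinant

$$
1+(\ell-\beta)D_1+(\ell-1/s)D_2-\ell(1-\ell)D_1D_2 .
$$

The determinant is affine in each $D_i$. Its value at each corner of $[-d,0]^2$ is at least $1-\ell d$. At $(-d,-d)$, for example, it equals $(1-\ell d)(1+(1-\ell)d)$. For $\ell\ge\beta$ and $D_2\le0$, it is nondecreasing in $D_1$. The remaining positive parts of the $D_i$ change it by $o(1)$. It is therefore positive throughout the region.

Every equilibrium in the region is thus a planar sink, and Bendixson's criterion excludes periodic orbits. By the Poincaré–Bendixson theorem, the target branch converges to a sink. The strict boundary inequalities give $U_1^*<0<U_2^*$. The $s-2$ eigenvalues transverse to $\Sigma$ equal $-1+(1-\ell)D_2<0$. The conditions of Theorem 1(b) follow.

### 5. Verification of the inequalities

Suppose first that $d<1$, as in parts (b) and (c). Then $h>1$, $\theta>1-2/s\ge1/s$ and $\omega(q)\ge1-q$. Choose $q_1=(1-\ell)/\beta<1$. The margin in the first inequality of Eq. (B2) is at least $\theta-(1-2/s)>0$. To see this, use $\omega(q_1)\le1$ for $\ell<\beta$ and $\omega(q_1)\ge1-q_1$ otherwise. The margin in the second inequality is at least

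$$
\theta-(1-2/s)+(1-\ell)-q_1/s>0 .
$$

Thus only Eq. (B3) remains to be checked in these two parts.

For part (b), $s=3$, and Eq. (10) gives $1/3<\theta<2/3$. For $1/3<\ell<1$, let $q(\ell)\in(0,h)$ be the unique root of

$$
q+(\ell-1/3)\omega(q)=\theta+1/3 .
$$

Its derivative is

$$
q'(\ell)=-\frac{\omega(q)}{1+(\ell-1/3)\omega'(q)}<0,
$$

and $|q'(\ell)|\le3/2$ for $\ell\le2/3$.

Equation (10) states that $\omega(q_0)>3\theta/2$ at $q_0=\theta/2+1/3$. Hence $q_0+\omega(q_0)/3>\theta+1/3$, so $q(2/3)<q_0$ and $\tfrac23\omega(q(2/3))>\theta$. Monotonicity of $q$ for $\ell\ge2/3$, and the derivative bound for $\ell<2/3$, now give

$$
\tfrac23\,\omega(q(\ell))+\max\{\tfrac23-\ell,0\}\ \ge\ \tfrac23\,\omega(q(2/3))>\theta .
$$

Any $q_2$ slightly larger than $q(\ell)$ therefore satisfies Eq. (B3).

For part (c), take $q_2=1/s$. At $\ell=1$, both inequalities in Eq. (B3) reduce to $\beta\omega(1/s)>\theta$, which is the hypothesis. They persist for nearby $\ell<1$.

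For part (d), take $q_1=q_2=h$. Equations (B2) and (B3) reduce to

$$
h>\tfrac12,\qquad \ell<\theta+1/s,\qquad \ell<\beta-\theta .
$$

The upper bound on $h$ is equivalent to $2\theta<\beta$. These inequalities and $\ell d<1$ therefore hold for $\ell$ slightly above $\theta$. This completes the proof of Theorem 2. ∎

## References

[1] J. J. Hopfield, Proc. Natl. Acad. Sci. USA **79**, 2554 (1982).

[2] D. J. Amit, H. Gutfreund, and H. Sompolinsky, Phys. Rev. Lett. **55**, 1530 (1985).

[3] J. F. Fontanari, J. Phys. France **51**, 2421 (1990).

[4] K. Toya, K. Fukushima, Y. Kabashima, and M. Okada, J. Phys. A **33**, 2725 (2000).

[5] M. Stojnic, *Capacity of the Hopfield-Hebbian dynamics with correlated patterns*, arXiv:2610.38437.

[6] A. Cowsik and A. Sriram, *Hierarchical prototype emergence in modern Hopfield models*, arXiv:2609.12079.

[7] M. Morita, Neural Netw. **6**, 115 (1993); doctoral thesis, The University of Tokyo, Sec. 3.3 (in Japanese).

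[8] S. Yoshizawa, M. Morita, and S. Amari, Neural Netw. **6**, 167 (1993).

[9] M. Shiino and T. Fukai, Phys. Rev. E **48**, 867 (1993).

[10] Y. Kabashima and K. Mimura, *Dynamical mean field approach to associative memory model with non-monotonic transfer functions*, arXiv:2510.19146.

[11] A. Callegaris and Y. Kabashima, *Dynamical mean-field theory for associative memory with block-correlated patterns*, arXiv:2610.40060.

[12] S. Amari and M. A. Arbib, in *Systems Neuroscience*, edited by J. Metzler (Academic Press, New York, 1977), p. 119.

[13] I. Kanter and H. Sompolinsky, Phys. Rev. A **35**, 380 (1987).

[14] Y. Q. Yin, Z. D. Bai, and P. R. Krishnaiah, Probab. Theory Relat. Fields **78**, 509 (1988); Z. D. Bai and Y. Q. Yin, Ann. Probab. **21**, 1275 (1993).

[15] M. Talagrand, Ann. Probab. **24**, 1 (1996).

[16] A. Bovier and V. Gayrard, Probab. Theory Relat. Fields **107**, 61 (1997).
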